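# Lower bounds for kilter descent algorithms for minimum cost flow

Claude

*Autonomous unpublished manuscript*

**Abstract:** Out-of-kilter algorithms measure progress by the sum $K$ of the kilter numbers, and scaling has been proposed as a way to make $K$ fall substantially at every iteration. We show that no choice of one cycle and of node potentials can guarantee this. We consider algorithms that maintain an integer feasible flow and, in one iteration, change the flow along $h$ cycles and the potentials arbitrarily. For an absolute constant $\varepsilon>0$ and $h\log 2\bar c\le\varepsilon m$, we construct a network with at most $m$ arcs and largest finite capacity $\bar c$, together with an initial flow, on which steepest descent on $K$ needs $\Omega(m\bar c/h)$ iterations. For $h=1$ the bound holds for every algorithm that strictly decreases $K$, so the unscaled algorithm is worst-case optimal in this class and range. If $K$ is replaced by the sum of the $p$-th powers of the kilter numbers, with $p>1$ fixed and $h\le m$, the best relative decrease that one iteration can guarantee is $\Theta((h/m)^{p/(p-1)})$.

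**Keywords:** network flow, minimum cost flow, out-of-kilter algorithm, scaling technique, lower bound.

## 1. Introduction

Consider a directed network $G=(N,A)$ with $m\ge2$ arcs, capacities $c$, costs $b$ and supplies $v$. A flow $f$ is feasible if $0\le f\le c$ and the net flow out of every node $x$ equals $v(x)$. The minimum cost flow problem asks for a feasible flow minimizing $\sum_{a\in A}b(a)f(a)$. We write $\bar c$ for the largest of the finite capacities and the numbers $|v(x)|$. Logarithms have base 2.

An arc $a=(x,y)$ gives two residual arcs: $(x,y)$, with cost $b(a)$ and residual capacity $r=c(a)-f(a)$, and $(y,x)$, with cost $-b(a)$ and residual capacity $r=f(a)$. Those with $r>0$ form the residual network $G(f)$. Those with $r\ge\Delta$ form $G(f,\Delta)$.

As in Ciupală (2005), all networks, including our examples, satisfy these assumptions:

1. Costs, supplies and finite capacities are integers, and costs are nonnegative.
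2. A feasible flow exists.
3. Every node can be reached from every other node along uncapacitated arcs.

We allow parallel arcs. They can be removed at the price of tripling $m$: redirect each arc to a new node, joined to the old head by uncapacitated arcs of cost zero in both directions.

Given node potentials $\pi$, the reduced cost of $(x,y)$ is $b^\pi(x,y)=b(x,y)-\pi(x)+\pi(y)$. We use three standard facts.

**THEOREM 1.1** (see Ahuja, Magnanti and Orlin, 1993)

*(a) A feasible flow $f$ has minimum cost exactly when there are potentials with $b^\pi\ge0$ on $G(f)$. They can be chosen to be integers.*

*(b) Augmenting a minimum cost $s$–$t$ flow along a shortest residual $s$–$t$ path gives a minimum cost flow of the new value.*

*(c) If $f$ and $f'$ are feasible, then $f'-f$ is a nonnegative combination of simple directed cycles of $G(f)$, each agreeing in sign with $f'-f$ on its arcs.*

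## 2. The out-of-kilter algorithm and scaling

A residual arc $a$ has kilter number $k(a)=r(a)$ if $b^\pi(a)<0$, and $k(a)=0$ otherwise. It is out-of-kilter if $k(a)>0$. At most $m$ arcs are out-of-kilter. For $p\ge1$ put

$$K_p=\sum_a k(a)^p,\qquad K=K_1 .$$

A *state* is a pair $(f,\pi)$ with $f$ integer and feasible and $K$ finite. In a state, uncapacitated arcs have nonnegative reduced cost. If $K=0$, the flow is optimal.

The out-of-kilter algorithm of Fulkerson (1961), in the form given by Ahuja, Magnanti and Orlin (1993), lowers $K$ by at least one per iteration. If the initial kilter numbers are at most $\bar c$, it makes at most $m\bar c$ iterations. Ciupală (2005) runs it in $G(f,\Delta)$ for $\Delta=2^{\lfloor\log\bar c\rfloor},\dots,2,1$, which under the same condition takes $O(m\log2\bar c)$ iterations. A closely related scaling algorithm is due to Sokkalingam, Ahuja and Orlin (2000), and another polynomial variant to Ghiyasvand (2014).

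We shall use Ciupală's iteration with the amount of flow fixed at a positive integer $\Delta$. It applies when some kilter number is at least $\Delta$.

```
PROCEDURE Δ-STEP;
BEGIN
  let e = (x, y) have the largest kilter number;
  compute distances d from y in G(f, Δ), with lengths max{0, b^π};
  let P be a shortest path from y to x;
  π := π − d;
  IF b^π(e) < 0 THEN send Δ units around P ∪ {e};
END.
```

Let $K_{p,\Delta}$ be the sum of $k(a)^p$ over the arcs with $k(a)\ge\Delta$. Then

$$K_{p,\Delta}\le K_p\le K_{p,\Delta}+m(\Delta-1)^p. \tag{1}$$

The usual analysis of the step gives the following.

**LEMMA 2.1** *A $\Delta$-step lowers $k(e)$ by at least $\Delta$, and any kilter number that it raises stays below $\Delta$. Hence it lowers $K_{p,\Delta}$ by at least $\Delta\,k(e)^{p-1}$.*

*Proof.* The distances are finite by Assumption 3. On $G(f,\Delta)$ the new reduced cost is at least $\min\{0,b^\pi\}$, with equality on $P$. Thus no arc of $G(f,\Delta)$ becomes negative, and every arc that gains residual capacity has nonnegative reduced cost. Only arcs whose residual capacity stays below $\Delta$ can therefore gain in kilter number. The arc $e$ either becomes nonnegative or loses $\Delta$ units of residual capacity. Finally, $k^p-(k-\Delta)^p\ge\Delta k^{p-1}$. ■

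Ciupală describes her algorithm as lowering $K$ by a "sufficiently large" amount each time. Her proof establishes this for $K_{1,\Delta}$, which is all that the running time requires. We ask whether any algorithm has the property for $K$ itself.

An *$h$-iteration* passes from a state $(f,\pi)$ to any state $(f',\pi')$ such that $f'-f$ is an integer combination of the signed incidence vectors of at most $h$ simple cycles. The cycles, amounts and potentials are arbitrary, and partial sums need not be feasible. The work needed to choose them is not counted.

The *gain* of an iteration is the decrease of $K_p$. An $h$-iteration is *$\alpha$-steepest* if its gain is at least $\alpha$ times the largest gain of an $h$-iteration from the same state. For $\alpha=1$ we call it *steepest*. Let $\rho_p(m,h)$ be the infimum of the ratio of the largest gain to $K_p$, over all states with $K>0$ of networks with at most $m$ arcs.

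For the cost, one cycle always removes a fraction $1/m$ of the gap to the optimum, by Theorem 1.1(c). Barahona and Tardos (1989) use this to obtain a polynomial algorithm. We shall see that $K$ behaves very differently.

The closest lower bound known to us is that of Zadeh (1973), whose networks force exponentially many augmentations on methods that follow shortest paths. We use the simplified form of his networks given by Disser and Skutella (2015). Their arguments do not cover algorithms that are free to take other paths, and the purpose of our construction is to make every such shortcut unprofitable.

## 3. Descent on the sum of the kilter numbers

We start from the counting network of Disser and Skutella, with different costs. The network $Z_0$ is one arc $(s_0,t_0)$ of capacity 1 and cost 0. The network $Z_j$ adds to $Z_{j-1}$ two nodes $s_j,t_j$ and four *arcs of level $j$*, each of capacity $2^{j-1}$:

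- $(s_j,s_{j-1})$ and $(t_{j-1},t_j)$, of cost 0;
- $(s_j,t_{j-1})$ and $(s_{j-1},t_j)$, of cost $3^j$.

Let $y_j(z)$ be the distance from $z$ to the nearest multiple of $2^{j+1}$. This function is linear, with slope $\pm1$, between consecutive multiples of $2^j$.

**LEMMA 3.1** *For $0\le z\le2^L$, the minimum cost $s_L$–$t_L$ flow of value $z$ in $Z_L$ is unique and sends $y_j(z)$ units through $Z_j$.*

*Proof.* We show by induction that the optimal flow of value $z$ in $Z_j$ is unique and that its cost $C_j(z)$ has slopes in $[0,2\cdot3^j]$. This is clear for $j=0$.

Suppose a flow of value $z$ in $Z_j$ sends $y$ units through $Z_{j-1}$. The two expensive arcs of level $j$ carry $z-y$ units in total, and the two free arcs carry $z+y$. Hence $y\le\min\{z,2^j-z\}$. This bound is attained, and it determines the flow on level $j$, since then the expensive arcs are empty or the free arcs are full.

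The cost is at least $3^j(z-y)+C_{j-1}(y)$, which strictly decreases in $y$. So the optimum has $y=\min\{z,2^j-z\}$. Every slope of $C_j$ is $\sigma$ or $2\cdot3^j-\sigma$ for a slope $\sigma$ of $C_{j-1}$, which completes the induction. The formula follows from $y_L(z)=z$ and $y_{j-1}=\min\{y_j,2^j-y_j\}$. ■

Fix positive integers $h,\kappa,R,B$. Put $V=R\kappa$, let $L$ be the least even integer with $2^L\ge4V$, and let $\theta=(2^L-1)/3$. A *block* is built in three steps.

1. Its first half is $Z_L$. Its second half is the residual network of the optimal flow of value $\theta$ in $Z_L$, with the nonnegative reduced costs of Theorem 1.1(a) as costs. Join the halves in series. The two outer ends are the *terminals* of the block.
2. Split every arc of level $j$ into as few parallel arcs as possible, of the same cost and of integer capacity at most
$$u_j=\max\{1,\lfloor 2^j/(16h)\rfloor\}.$$
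3. Join each terminal to every other node of the block, in both directions, by uncapacitated *spare arcs*. Each costs more than all the arcs from the first two steps together.

Each arc of level $j$ is split into at most $\min\{2^{j-1},16h\}$ pieces. A block therefore has $O(h\log(2+V/h))$ arcs, and in particular $O(hL)$.

The network $H(h,\kappa,R,B)$ consists of $B$ blocks in series from $s$ to $t$, and $R$ *direct arcs* $(s,t)$ of capacity $\kappa$. A direct arc costs more than some uncapacitated $s$–$t$ path. We set $v(s)=V=-v(t)$. The initial flow $f_0$ fills the direct arcs and is zero elsewhere, and the initial potentials are zero.

In every state the direct arcs have positive reduced cost, so the kilter numbers they contribute are their flows. Every block carries a flow of the same value $z\in[0,V]$, called the *throughput*. Initially $z=0$, and every optimal flow has $z=V$. We write $K^Q$ for the sum of the kilter numbers in a block $Q$.

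**LEMMA 3.2** *If an $h$-iteration from $(f,\pi)$ to $(f',\pi')$ raises the throughput by $\delta>h$, then every block $Q$ satisfies*

$$K^Q(f,\pi)+K^Q(f',\pi')\ge(\delta-h)/2 .$$

*Proof.* Let $z$ be the throughput of $f$. Choose $j$ with $4\delta\le2^j<8\delta$, so that $3\le j\le L$. For either half of $Q$, let $w(f)$ be the net flow leaving $s_j$ along the arcs of level $j$ of that half.

We first evaluate $w$ on optimal flows of the block. As $\theta+V\le2^L$, every value in $[0,V]$ can be routed without spare arcs. By Theorem 1.1(c) and the choice of their cost, no optimal flow uses them. In the second half, adding the fixed flow of value $\theta$ turns an optimal flow of value $z$ into the optimal flow of value $z+\theta$ in $Z_L$. So $w$ has the same value $w^*(z)$ on all optimal flows of value $z$. This value is $y_j(z)$ in the first half and $y_j(z+\theta)-y_j(\theta)$ in the second.

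The open intervals $(z,z+\delta)$ and $(z+\theta,z+\theta+\delta)$ cannot both contain a multiple of $2^j$. Otherwise some integer $\tau\equiv\theta\pmod{2^j}$ would satisfy $|\tau|<\delta\le2^j/4$. But $3\tau+1$ is a nonzero multiple of $2^j$, so $|\tau|\ge(2^j-1)/3\ge2^j/4$. We can therefore fix a half in which

$$|w^*(z+\delta)-w^*(z)|=\delta. \tag{2}$$

Next, orient the cycles of the iteration so that their coefficients are nonnegative. The contribution of an arc to $w$ can grow only if a cycle leaves $s_j$ along that arc. There are at most $h$ such arcs, each of capacity at most $u_j$. The same argument bounds decreases, so

$$|w(f')-w(f)|\le hu_j\le\max\{h,\delta/2\}\le(\delta+h)/2. \tag{3}$$

Finally, we claim that

$$|w(f)-w^*(z)|\le K^Q(f,\pi). \tag{4}$$

Take an optimal flow $f^*$ of value $z$ in $Q$. Decompose $f^*-f$ on $Q$ by Theorem 1.1(c), with coefficients $\lambda_i>0$. No cycle has positive cost, and dropping those of cost zero replaces $f^*$ by another optimal flow. Every remaining cycle is negative and so contains an out-of-kilter arc. The coefficients of the cycles through such an arc sum to at most its kilter number. Hence $\sum\lambda_i\le K^Q(f,\pi)$. A unit of flow around a simple cycle changes $w$ by at most one, which proves (4).

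The lemma follows from (2), (3), and (4) applied to both states. ■

Let $F(z)$ be the minimum of $\sum_{i=1}^R g_i^p$ over integers $0\le g_i\le\kappa$ with sum $V-z$. Then

$$0<F(z)-F(z+1)\le p\kappa^{p-1}.$$

Lowering a largest entry of a minimizer by one gives a minimizer for $z+1$. We call a state *regular* if $K_p=F(z)$. In a regular state no arc of a block is out-of-kilter. The initial state is regular.

**LEMMA 3.3** *Let $p\ge1$ and $B>2p\kappa^{p-1}$. Take a regular state with throughput $z$, and put $z'=\min\{z+h,V\}$. The least value of $K_p$ reachable by an $h$-iteration is $F(z')$. It is attained only at regular states with throughput $z'$.*

*Proof.* Send one unit along a shortest residual path through the blocks, taking it from a fullest direct arc. Do this $z'-z$ times. By Theorem 1.1(a) and (b), suitable potentials then give $K_p=F(z')$.

Now consider any $h$-iteration, ending with throughput $z+\delta$. If $z+\delta\le z'$, then $K_p\ge F(z+\delta)\ge F(z')$, with equality only as stated. Otherwise $z'=z+h$ and $\delta>h$. Kilter numbers are integers, so $k^p\ge k$, and Lemma 3.2 gives

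$$K_p\ge F(z')-p\kappa^{p-1}(\delta-h)+B(\delta-h)/2>F(z').\qquad■$$

From any state, $h$ steps with $\Delta=1$ lower $K$ by at least $\min\{h,K\}$. On our network, an algorithm that always does this well never does better.

**THEOREM 3.1** *There is an absolute constant $\varepsilon>0$ with the following property. For all positive integers $m,h,\kappa$ with $h\log2\kappa\le\varepsilon m$, there are a network with at most $m$ arcs and $\bar c=\kappa$, and a state $(f_0,0)$ with kilter numbers at most $\bar c$, such that:*

*(a) every sequence of $h$-iterations from this state to an optimal flow, each lowering $K$ by at least $\min\{h,K\}$, has length at least $\varepsilon m\bar c/h$;*

*(b) this bound applies, in particular, to steepest descent on $K$, and for $h=1$ to every sequence along which $K$ strictly decreases.*

*Proof.* Take $H(h,\kappa,R,3)$ and $p=1$, so that $F(z)=V-z$. By Lemma 3.3 and induction, all states of the sequence are regular, and each iteration raises the throughput by at most $h$. Thus at least $R\kappa/h$ iterations are needed.

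Two changes make $\bar c=\kappa$. First, split the arcs of finite capacity further, until all have capacity at most $\kappa$. Their total capacity is $O(V)$, so this adds $O(R)$ arcs. Second, move the supply of $s$ to $R$ new nodes of supply $\kappa$, each joined to $s$ in both directions by uncapacitated arcs of cost zero, and treat $t$ likewise. These arcs have reduced cost zero in every state and lie on no simple cycle of length greater than two. Neither change affects the lemmas.

Since $h\log(2+R\kappa/h)\le h\log2\kappa+O(R)$, the network has at most $C(R+h\log2\kappa)$ arcs for an absolute constant $C$. Taking $R=\lfloor m/(2C)\rfloor$ and $\varepsilon=1/(4C)$ proves (a). Part (b) follows from the remark before the theorem and the integrality of $K$. ■

The unscaled algorithm matches this bound up to a constant factor. Taking $\kappa=2^{\lfloor\varepsilon m/h\rfloor-1}$ makes the bound exponential in $m/h$.

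For $h=1$ and $\kappa\ge4$, the first iteration of Ciupală's algorithm on this network raises the throughput by some $\delta\ge4$. By Lemma 3.2, it increases $K$ by at least $3(\delta-1)/2-\delta>0$.

The exponent $m/h$ is correct up to a factor $\log 2h$.

**THEOREM 3.2** *For $1\le h\le m$,*

$$2^{-O((m/h)\log2h)}\le\rho_1(m,h)\le4\cdot2^{-\varepsilon m/h}.$$

*Proof.* The upper bound is trivial if $h>\varepsilon m$. Otherwise use the value of $\kappa$ just given. In the initial state the largest gain is at most $h$, while $K=R\kappa\ge h\kappa$.

For the lower bound, fix a state and put

$$E(\Delta)=\sum_{a:\ r(a)<(h+1)\Delta}\min\{r(a),\Delta\}.$$

Perform $h$ $\Delta$-steps, stopping early if none is possible. Every residual capacity changes by a multiple of $\Delta$ of absolute value at most $h\Delta$. So an arc whose final kilter number lies strictly between 0 and $\Delta$ occurs in $E(\Delta)$, and that number is $r(a)\bmod\Delta$. By Lemma 2.1, the final sum is at most $\max\{0,K-h\Delta\}+E(\Delta)$.

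As $\Delta$ runs over the powers of two, each residual arc contributes at most $\log(h+1)+3$ to $\sum_\Delta E(\Delta)/\Delta$. Let $T=\lceil4m(\log(h+1)+3)/h\rceil$. Among any $T$ powers of two, one has $E(\Delta)\le h\Delta/2$.

If $K\ge h2^T$, apply this to the $T$ largest powers of two not exceeding $K/h$. The gain is at least $h\Delta/2\ge2^{-T-1}K$. Otherwise $\Delta=1$ gains at least $\min\{h,K\}\ge2^{-T}K$. ■

Thus a decrease of $K$ by a fraction $m^{-O(1)}$ can be guaranteed only if an iteration uses $\Omega(m/\log m)$ cycles. For comparison, $m$ cycles always suffice to reach an optimal flow.

## 4. Descent on powers of the kilter numbers

Fix $p>1$ and put $q=p/(p-1)$. Constants in this section may depend on $p$. Small kilter numbers now weigh less than large ones, so a well chosen threshold makes the gain of a step exceed the damage it does.

```
PROCEDURE REDUCE(m, h, μ);
BEGIN
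  η := (h/(2m))^(1/(p−1));  Δ := ⌈ημ⌉;
  FOR i := 1 TO h DO
    IF some kilter number exceeds μ THEN Δ-STEP;
END.
```

**LEMMA 4.1** *Suppose the network has at most $m$ arcs, $1\le h\le m$, $\mu>0$ and $K_p\ge2m\mu^p$. Then REDUCE lowers $K_p$ by at least $m\mu^p(h/(2m))^q$.*

*Proof.* Since $\eta\le1$, an integer exceeding $\mu$ is at least $\Delta$, so the steps are possible. If fewer than $h$ are made, the procedure ends with $K_p\le m\mu^p$, and the gain is at least $m\mu^p$. Otherwise, by Lemma 2.1 and (1), the gain is at least

$$h\Delta\mu^{p-1}-m(\Delta-1)^p\ \ge\ h\eta\mu^p-m\eta^p\mu^p\ =\ \tfrac12h\eta\mu^p\ =\ m\mu^p\Big(\frac h{2m}\Big)^q.\qquad■$$

**THEOREM 4.1** *For fixed $p>1$ and $1\le h\le m$,*

$$\rho_p(m,h)=\Theta\big((h/m)^{p/(p-1)}\big).$$

*A gain of this order can be found with $h$ shortest path computations with nonnegative lengths.*

*Proof.* With $\mu=(K_p/(2m))^{1/p}$, Lemma 4.1 gives a gain of at least $\frac12(h/(2m))^qK_p$.

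For the converse, let $\kappa$ be a power of two. A *stage of type $j$* has two nodes $x,y$, with $2h$ arcs $(x,y)$ of cost 0 and capacity $2^j$, and uncapacitated arcs $(x,y)$ and $(y,x)$ of cost 1. For each $j=0,\dots,\log\kappa$ take $\lceil4p(\kappa/2^j)^{p-1}\rceil$ stages of type $j$, and join all stages in series from $s$ to $t$. Add $R$ direct arcs, supplies and an initial state as in Section 3. The network has $R+O(h\kappa^{p-1})$ arcs, and $K_p=R\kappa^p$.

Suppose an $h$-iteration produces throughput $\delta$. It lowers the flow on at most $h$ direct arcs, so $\delta\le h\kappa$. It gains at most $p\kappa^{p-1}\delta$ on those arcs.

If $\delta>2h$, choose $j$ with $2h2^j<\delta\le4h2^j$. In a stage of type $j$, at most $h$ free arcs carry flow, so the uncapacitated arc $(x,y)$ carries more than $h2^j$. Either this arc has positive reduced cost, or at least $h$ empty free arcs have negative reduced cost. In both cases the stage contributes at least $h2^{jp}$ to $K_p$. Together the stages of type $j$ contribute at least $4p\kappa^{p-1}h2^j\ge p\kappa^{p-1}\delta$, which cancels the gain.

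Every gain is therefore at most $2hp\kappa^{p-1}$, a fraction $2ph/(R\kappa)$ of $K_p$. Take $R=\lfloor m/2\rfloor$ and the largest $\kappa$ for which there are at most $m$ arcs. Then $\kappa=\Theta((m/h)^{1/(p-1)})$. If no $\kappa$ fits, then $m/h=O(1)$ and the bound $\rho_p\le1$ suffices. ■

If the initial kilter numbers are at most $\bar c$, repeating REDUCE solves the problem in $O((m/h)^q\log(m\bar c))$ iterations. So does $\alpha$-steepest descent for fixed $\alpha>0$. Theorem 4.1 exhibits only one slow iteration. We now show that the exponent $q$ is also correct for whole runs.

**THEOREM 4.2** *Fix $p>1$ and $0<\alpha\le1$. Suppose that $h\ge2$ or $\alpha=1$, and that $m/(h\log^{q+1}m)$ exceeds a constant depending on $p$ and $\alpha$. There are a network with at most $m$ arcs and $\bar c=m^{O(1)}$, and a state $(f_0,0)$, from which every sequence of $\alpha$-steepest $h$-iterations needs*

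$$\Omega\!\left(\frac{(m/h)^{q}}{(\log m)^{(q+1)/(p-1)}}\right)$$

*iterations to reach an optimal flow.*

*Proof.* We use $H(h,\kappa,R,B)$ and show that at least $V/(4h)$ iterations are needed. If $\alpha=1$, this follows from Lemma 3.3 with $B=\lfloor2p\kappa^{p-1}\rfloor+1$.

Let $h\ge2$, and put $\ell=\lfloor h/2\rfloor$. Let $M=\Theta(hL)$ be an integer bounding both $h$ and the number of arcs in a block. Set

$$\beta=(\ell/(2M))^q=\Theta(L^{-q}),\qquad B=\lceil128\kappa^{p-1}/(\alpha\beta)\rceil .$$

We first claim that if $\delta>0$ and at least $B/2$ blocks have $K^Q\ge\delta/8$, then some $h$-iteration gains at least $B\beta\delta/32$.

Each such block contributes at least $\delta/8$ to $K_p$. Define $\mu$ by $2M\mu^p=\delta/8$, and apply REDUCE$(M,\ell,\mu)$ to each of these blocks separately. By Lemma 4.1, each gains at least $\beta\delta/16$. Shift the potentials of the blocks by constants so that they agree at shared terminals. The throughput and the contribution of the direct arcs are unchanged.

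It remains to express the change of flow by $h$ cycles. All blocks use the same $\Delta$. Let $W$ be the cycle of the $i$-th step in some block. Choose distinct nodes $x,y$ on $W$, taking for $x$ the first terminal if it lies on $W$, and for $y$ the second terminal if it lies on $W$. Extend the two sides of $W$ between $x$ and $y$ to the terminals, using the same spare arcs where needed. This writes $W$ as the difference of two simple paths between the terminals, with arcs traversed in either direction. In a block with no $i$-th cycle, take two equal paths.

Concatenate these paths over all blocks and close both with the same direct arc. We obtain two simple cycles whose difference is the sum of all the $i$-th cycles. Thus $2\ell\le h$ cycles suffice, and the claim holds.

Now take an $\alpha$-steepest sequence ending at an optimal flow. Call an iteration *long* if it raises the throughput by $\delta\ge2h$. By Lemma 3.2, the claim applies to the state just before or just after a long iteration. The iteration made from that state therefore gains at least

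$$\alpha B\beta\delta/32\ge4\kappa^{p-1}\delta .$$

To cover the last state, append one steepest iteration for this count. Each iteration is counted at most twice, all gains are nonnegative, and their sum is at most $R\kappa^p$. So the long iterations of the original sequence raise the throughput by at most $V/2$ in total. The others must supply the remaining $V/2$, and there are at least $V/(4h)$ of them.

Finally, take $R=\lfloor m/2\rfloor$ and

$$\kappa=\left\lfloor\left(\frac{\gamma m}{h\log^{q+1}m}\right)^{1/(p-1)}\right\rfloor$$

for a small constant $\gamma>0$. The hypothesis gives $\kappa\ge1$. We have $L=O(\log m)$, and the blocks have $O(\kappa^{p-1}hL^{q+1})$ arcs in total, which is at most $m/2$ when $\gamma$ is small enough. The quantity $V/(4h)=R\kappa/(4h)$ has the stated order. ■

## 5. Conclusions and remarks

With integer flows and one cycle per iteration, no algorithm that strictly decreases $K$ can be polynomial from every initial flow. A decrease by an inverse polynomial fraction becomes possible when $K$ is replaced by $K_p$ for any fixed $p>1$, and the best such fraction is $\Theta(m^{-p/(p-1)})$. These bounds concern kilter descent, not the problem itself, which can be solved in almost linear time for polynomially bounded data (Chen et al., 2022).

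Strict descent in Theorem 3.1 cannot be weakened to the requirement that $K$ never exceed its initial value $K^0$. To see this, scale upwards, as Hoppe and Tardos (1994) do for dynamic flows. For $\Delta=1,2,4,\dots$, perform a batch of $3m$ $\Delta$-steps. By (1) and Lemma 2.1, $K$ exceeds its value at the start of a batch by at most $m(\Delta-1)$. A complete batch lowers $K$ by at least $2m\Delta$, which covers the excess in the next one.

The first incomplete batch leaves all kilter numbers below its threshold $\Delta^*$. If $\Delta^*=1$, the flow is optimal. Otherwise the previous batch shows that $K^0\ge m\Delta^*$, and the usual decreasing phases finish with $K<m\Delta^*$ throughout. The total is $O(m\log2K^0)$ steps.

Three questions remain open: whether the factor $\log2h$ in Theorem 3.2 is needed, how fast $\alpha$-steepest descent on $K$ can be for $h\ge2$ and $\alpha<1$, and whether Theorem 4.2 extends to $h=1$ and $\alpha<1$.
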